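# A Cube-Root Law for Truncated $N$-ary ECOC Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error-correcting output code (ECOC) matrix of prescribed size is often obtained by deleting rows and columns from a Sylvester matrix of order $v=N^k$. Keeping a corner can lose a constant fraction of the total Hamming distance, and a random choice loses $O(\sqrt{v\log v})$. We construct much better truncations. For every prime power $N$, and all proportions of rows and columns with terminating base-$N$ expansions, the loss is $O(v^{1/3})$. When the ratio of rows to columns exceeds $2(N-1)$, this is optimal up to a constant factor among all $N$-ary matrices. For even $N$ we also treat arbitrary sizes: the loss is $v^{1/3}(\log v)^{O(1)}$ if at least $v/2$ rows and columns are kept, and $v^{7/18}(\log v)^{O(1)}$ if at least $v^{8/9}$ are kept. The same bounds give projective linear codes of prescribed length, and Cayley graphs of prescribed degree, that beat the square-root barrier.

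## I. Introduction

The ECOC method [1] solves a classification problem with $c$ classes by training $n$ base learners, one for each column of a $c\times n$ matrix over $N$ symbols. Distant rows allow errors to be corrected, and distant columns are meant to keep the learners from making the same errors.

Sylvester's Hadamard matrices separate both rows and columns well [2]. Nguyen, Lavalva, Ho, Khan and Kaegi [3] extended the construction to prime $N$ and measured a matrix by its *total distance*, the sum of its minimum row and column distances. Their matrices have order $v=N^k$ and must be truncated to fit a dataset. Their tables show that this can leave a matrix worse than a random one. They ask for truncations that lose as little total distance as possible, and note that the optimum is not understood for rectangular matrices.

There is a natural barrier at $\sqrt v$. If a fixed proportion of the columns is deleted, Parseval's identity forces the row distances to fluctuate by order $\sqrt v$ in root mean square. A smaller loss is possible only if all the large fluctuations *increase* distances.

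In this paper we show how to arrange this for a prescribed number of rows and columns. Theorem 7 gives loss $O(v^{1/3})$ for every prime power $N$ and a dense set of shapes. In particular, for $c=aN^j$ and $n=bN^j$ with fixed positive integers $a>2(N-1)b$, the largest total distance of any $N$-ary $c\times n$ matrix is
$$\Big(1-\frac1N\Big)(c+n)-\Theta(n^{1/3}).$$
Theorem 8 treats even $N$ with no arithmetic condition on $c$ and $n$. It shows, for example, that for **every** $n$ the smallest Walsh matrix of order at least $n$ has an $n\times n$ submatrix of total distance at least $n-n^{1/3}(\log n)^{O(1)}$. The longer proofs are in the Appendix.

## II. Related Work

Deleting columns of a Sylvester matrix amounts to puncturing a simplex code. Solomon and Stiffler [4] did this optimally by deleting subspaces, which reaches only special lengths.

Losses of order $n^{1/3}$ occur in Sidel'nikov's codes [5], in the codes of Denniston's maximal arcs [6], and in related two-weight codes and partial difference sets [7], [8]. These too have special lengths: the proportion of columns kept is essentially a negative power of the characteristic. The character sum in Lemma 5 is the classical one behind such examples, and Mathon [9] used varying quadratic forms to build maximal arcs. Our new step is to match the types of the forms to the Fourier signs of a separately designed set.

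The lower bounds are essentially known. Tietäväinen [10] identified the threshold $n^{1/3}$, and Balla [11] proved the sharp form that we use. Räty, Sudakov and Tomon [12], building on work of Balla and Ihringer, show that a regular graph on $v$ vertices with fixed density in $(0,1/2)$ has second eigenvalue $\Omega(v^{1/3})$. They note that [8] attains this at density about $1/p$. Jin, Milojević, Tomon and Zhang [13] prove a bound $v^{1/4-o(1)}$ at all densities not of the form $1-1/r$.

One step of our proof perturbs an algebraic set by means of Spencer's discrepancy theorem [14]. Schmidt [15] used such a combination for a different problem on Walsh spectra.

## III. ECOC Matrices and Their Truncations

For an $N$-ary $c\times n$ matrix $M$, let $d_r(M)$ and $d_c(M)$ be the minimum Hamming distances between rows and between columns, and let $d_T=d_r+d_c$. As in [3], property **P3** says that no column is a relabelling of another, and **P4** says that no column is constant.

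**Definition 1.** The **loss** of $M$ is
$$\operatorname{loss}(M)=(1-1/N)(c+n)-d_T(M).$$

From now on $N$ is a prime power, $V=\mathbb F_N^k$ and $v=N^k$.

**Definition 2.** The **Sylvester matrix** is $W_k=(x\cdot y)_{x,y\in V}$. A **truncation** is a submatrix $W_k[R,C]$ with $R,C\subseteq V$. The **excess** of $C$ is
$$\operatorname{ex}(C)=\max_{\omega\ne0}|C\cap\omega^\perp|-|C|/N.$$

For $N=2$, $W_k$ is the Walsh matrix. Section V compares it with the matrices of [3] for odd $N$.

Rows $x,x'$ of a truncation agree in $|C\cap(x-x')^\perp|$ positions, and likewise for columns. Hence
$$\operatorname{loss}(W_k[R,C])\le \operatorname{ex}(R)+\operatorname{ex}(C).\tag{1}$$
Let $\psi$ denote the canonical additive character of the field in use, and put $\widehat C(\omega)=\sum_{y\in C}\psi(\omega\cdot y)$. Orthogonality gives
$$N|C\cap\omega^\perp|-|C|=\sum_{t\in\mathbb F_N^*}\widehat C(t\omega).\tag{2}$$

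### A. Limits on Total Distance

**Lemma 3.** Fix $\alpha,\beta\in(0,1]$, and let $c=\alpha v$ and $n=\beta v$ with $k\to\infty$.

(a) (Balla [11]) If $\alpha>2(N-1)\beta$, every $N$-ary $c\times n$ matrix has loss $\Omega(v^{1/3})$.

(b) If $\alpha>1/2$ and $2(N-1)\beta<1$, every $c\times n$ truncation has loss $\Omega(v^{1/3})$.

Short proofs of both parts are included in the Appendix.

## IV. Near-Optimal $N$-ary Truncations

Let $Q=N^m$. Write $[\lambda,\mu,\nu]$ for the form $\lambda y_1^2+\mu y_1y_2+\nu y_2^2$ on $\mathbb F_Q^2$.

**Definition 4.** A nondegenerate form $g$ has **type** $\varepsilon(g)=+1$ if it has a nontrivial zero, and type $-1$ otherwise. A **linear family** is an $\mathbb F_N$-linear map $\omega\mapsto g_\omega$ from a vector space to the space of forms.

For even $Q$, the form $[\lambda,\mu,\nu]$ is nondegenerate exactly when $\mu\ne0$. In that case
$$\varepsilon([\lambda,\mu,\nu])=(-1)^{\operatorname{Tr}(\lambda\nu/\mu^2)},\tag{3}$$
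where $\operatorname{Tr}$ is the absolute trace.

**Lemma 5.** For nondegenerate $g$, $a\in\mathbb F_Q$ and $b\in\mathbb F_Q^2$,
$$\sum_{z\in\mathbb F_Q^*}\ \sum_{y\in\mathbb F_Q^2}\psi\big(g(y)/z+az+b\cdot y\big)=\varepsilon(g)(\iota Q^2-Q)$$
for some $\iota\in\{0,1\}$.

*Proof.* The form $g$ is equivalent either to $y_1y_2$ or to a form taking every nonzero value $Q+1$ times. Thus $\sum_y\psi(g(y)/z)=\varepsilon(g)Q$. Let $y_b$ represent $y\mapsto b\cdot y$ under the polar form of $g$. Then
$$g(y)/z+b\cdot y=g(y+zy_b)/z-zg(y_b).$$
The inner sum is therefore $\varepsilon(g)Q\,\psi(z(a-g(y_b)))$. Now sum over $z$. ∎

So the sum is either small or has the sign $\varepsilon(g)$. We use this to correct the Fourier signs of a small set, one frequency at a time.

**Definition 6.** Let $A\subseteq\mathbb F_N^r$, let $(g_\omega)$ be a linear family on $\mathbb F_N^r$, and let $\ell:\mathbb F_N^r\to\mathbb F_Q$ be linear and injective. Define $F:\mathbb F_Q\times\mathbb F_Q^2\to\mathbb F_N^r$ by
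$$\omega\cdot F(z,y)=\begin{cases}\operatorname{Tr}_{Q/N}(g_\omega(y)/z)&z\ne0,\\ \operatorname{Tr}_{Q/N}(\ell(\omega)y_1^2/y_2)&z=0,\ y_2\ne0,\\ 0&z=y_2=0.\end{cases}$$
The **lift** of $A$ is
$$\{(w+F(z,y),z,y):w\in A,\ z\in\mathbb F_Q,\ y\in\mathbb F_Q^2\}\subseteq\mathbb F_N^{r+3m}.$$

The lift has exactly the same density as $A$. Call a number **$N$-adic** if it is an integer divided by a power of $N$.

**Theorem 7.** Fix a prime power $N$ and $N$-adic numbers $\alpha,\beta\in(0,1]$. Let $c=\alpha v$ and $n=\beta v$. For all large $k$ there is a $c\times n$ truncation of $W_k$ with loss $O(v^{1/3})$. If $\beta<1/(N-1)$, it can be chosen to satisfy P3 and P4.

Consequently, if $\alpha>2(N-1)\beta$, then over all $N$-ary $c\times n$ matrices
$$\max_M d_T(M)=(1-1/N)(c+n)-\Theta(n^{1/3}),$$
whether or not P3 and P4 are imposed.

The constants in Theorem 7 depend on the number of digits of $\alpha$ and $\beta$. A general size has about $k$ digits, and a set of that density can have exponentially many Fourier signs to correct. For even $N$ we overcome this by designing sets whose signs all follow a single quadratic rule.

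**Theorem 8.** Let $N$ be a power of $2$ and let $c,n\le v$ be integers. There is a $c\times n$ truncation $M$ of $W_k$ with
$$\operatorname{loss}(M)\le\begin{cases}v^{1/3}(\log v)^{O(1)}&\text{if }c,n\ge v/2,\\ v^{7/18}(\log v)^{O(1)}&\text{if }c,n\ge v^{8/9},\end{cases}$$
for all large $v$. The implied constants are absolute.

For $N=2$, both proofs produce a set $C$ of size $n$ for which $\max_{\omega\ne0}\widehat C(\omega)$ obeys the stated bound. If $n<v$ we may assume $0\notin C$, since replacing one element changes each coefficient by at most $2$. Taking $C$ as the columns of a generator matrix, or as a connection set, gives the following.

**Corollary 9.** Let $v=2^k$ and $v^{8/9}\le n<v$. There are a binary projective $[n,k]$ code of minimum distance at least $(n-t)/2$ and an $n$-regular Cayley graph on $\mathbb F_2^k$ with second eigenvalue at most $t$, where

- $t=v^{7/18}(\log v)^{O(1)}$ in all cases;
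- $t=v^{1/3}(\log v)^{O(1)}$ if $n\ge v/2$;
- $t=O(v^{1/3})$ if $n/v$ is a fixed dyadic number.

Thus the eigenvalue bound of [12] is attained, up to a constant factor, at a dense set of densities in $(0,1/2)$.

## V. Example and Discussion

### A. Comparison with Corner Truncation

Let $N=2$ and $c=n=5v/8$. The lower right corner of $W_k$ corresponds to $R=C=A\times\mathbb F_2^{k-3}$, where
$$A=\{011,100,101,110,111\}.$$
We have $\widehat A(011)=\widehat A(111)=1$ and $\widehat A(100)=-3$. The other nontrivial coefficients equal $-1$. The two positive coefficients cause a loss of $n/5$, in agreement with the value $d_T=8$ reported in [3] for $n=10$.

Now give $g_{011}$ and $g_{111}$ type $-1$ and the other five forms type $+1$. For large $k=3+3m$, equation (4) below shows that the lift of $A$ loses at most $9Q<6n^{1/3}$.

### B. Choice of the Matrix to Truncate

For an odd prime $N$, the matrix $M_k(N)$ of [3] has entries $x\cdot y-\phi(x)-\phi(y)$, where $\phi(x)=\sum_i x_i(x_i-1)/2$. It has the same total distance as $W_k$. However, the terms involving $\phi$ should be removed before truncating.

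**Proposition 10.** If $c>(1-\frac1{2N})v$, every $c\times n$ submatrix of $M_k(N)$ has
$$d_r\le(1-1/N)n-N^{-1}\sqrt{n(1-n/v)}.$$

*Proof.* Let $R$ and $C$ index the submatrix. Fix $\omega\ne0$ and $j\in\mathbb F_N$. The equation $\phi(x+\omega)-\phi(x)=j$ has $v/N>2(v-c)$ solutions, so one of them has $x,x+\omega\in R$. These two rows agree exactly where $\omega\cdot y=j$.

Write $d_r=(1-1/N)n-t$. Then every affine hyperplane contains at most $n/N+t$ points of $C$. In each parallel class the shortfalls from this bound are nonnegative and sum to $Nt$, so $|\widehat C(\omega)|\le Nt$. Finally, $\sum_{\omega\ne0}|\widehat C(\omega)|^2=n(v-n)$. ∎

## VI. Conclusion

Sylvester matrices can be truncated with a cube-root loss, and for sufficiently tall $N$-adic shapes no matrix does better by more than a constant factor. These results concern distances for large $k$; we make no claim about classification accuracy.

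Two gaps remain. First, for arbitrary sizes we have not reached the exponent $1/3$ when $N$ is odd or when fewer than half the rows or columns are kept. Second, Lemma 3 does not cover square binary truncations with $n>v/2$. There [13] gives the lower bound $v^{1/4-o(1)}$ at fixed densities other than $1-1/r$, and Hadamard matrices of other orders can do better than truncations.

## VII. Appendix

### A. Proof of Lemma 3

Plotkin's averaging bound gives $d_c\le(1-1/N)cn/(n-1)=(1-1/N)c+O(1)$. It therefore suffices to show that $d_r\le(1-1/N)n-\Omega(v^{1/3})$.

(a) Replace the symbols by the vertices of a regular simplex and normalize. The rows become unit vectors $x_1,\dots,x_c$ in dimension $D=(N-1)n$, with
$$G_{ij}=\langle x_i,x_j\rangle\le\epsilon:=\max(0,\,1-Nd_r/D)\qquad(i\ne j).$$
Let $p_i$, $s_i$ and $u_i$ be the sums of $|G_{ij}|$, $G_{ij}^2$ and $|G_{ij}|x_j$, respectively, over those $j$ with $G_{ij}<0$. Then
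$$s_i^2=\langle u_i,x_i\rangle^2\le\|u_i\|^2\le s_i+\epsilon p_i^2,$$
so $s_i\le1+\sqrt\epsilon\,p_i$.

Since $\sum_{i,j}G_{ij}\ge0$, the average of the $p_i$ is at most $1+\epsilon c$. Since $G$ has rank at most $D$, we have $\sum_{i,j}G_{ij}^2\ge c^2/D$. Together these give
$$c/D\le2+\epsilon^2c+\sqrt\epsilon\,(1+\epsilon c).$$
As $c/D$ is a constant greater than $2$, this forces $\epsilon=\Omega(c^{-2/3})$, as required.

(b) Since $|R|>v/2$, we have $R-R=V$, so $d_r=(1-1/N)n-\operatorname{ex}(C)$. Replacing a zero vector in $C$ by a nonzero one, with repetition allowed, does not increase the excess. So assume $0\notin C$.

Let $f(x)$ count the pairs $(t,y)\in\mathbb F_N^*\times C$ with $ty=x$. Its mean is $\mu=(N-1)\beta<1/2$. Put $E=\max(0,N\operatorname{ex}(C))$. By (2), the function $h=\mu-f+E\,1_{\{0\}}$ has nonnegative Fourier transform. Hence $\sum_x h(x)^3\ge0$, which gives
$$(E+\mu)^3\ge\sum_{x\ne0}(f(x)-\mu)^3\ge\sum_x(f(x)-\mu)^3.$$
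For every integer $j\ge0$,
$$(j-\mu)^3+\mu^3-j(1-3\mu+3\mu^2)=j(j-1)(j+1-3\mu)\ge0.$$
Summing this with $j=f(x)$ yields $(E+\mu)^3\ge v\mu(1-\mu)(1-2\mu)$. ∎

### B. Proof of Theorem 7

We first show that finitely many types can be prescribed freely. Types are constant on lines through the origin.

**Lemma 11.** Let $U\subseteq W$ be finite $\mathbb F_N$-spaces, with $U=0$ if $N$ is odd. Let $Q$ be sufficiently large in terms of $|W|$. Suppose a linear family on $U$ has $g_u$ nondegenerate for all $u\ne0$. Then it extends to $W$ so that the forms on the lines outside $U$ are nondegenerate and have any prescribed types.

*Proof.* Write $W=U\oplus\mathbb F_N^r$ and $\omega=(u,d)$. Choose one representative $\omega$ from each of the $P$ lines outside $U$.

*Case 1: $N$ even.* Write $g_u=[\lambda(u),\mu(u),\nu(u)]$, where $\mu$ is injective by hypothesis. For $\theta,\theta',\theta''\in\mathbb F_Q^r$ and $\kappa\in\mathbb F_Q$, put
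$$g_\omega=[\lambda(u)+\kappa\,\theta''\!\cdot d,\ \mu(u)+\theta\cdot d,\ \nu(u)+\theta'\!\cdot d],\qquad \rho_\omega=\frac{(\theta''\!\cdot d)(\nu(u)+\theta'\!\cdot d)}{(\mu(u)+\theta\cdot d)^2}.$$
As rational functions of $(\theta,\theta',\theta'')$, the $P$ functions $\rho_\omega$ have poles along distinct hyperplanes. So no nonempty sum of them vanishes identically.

The numerators and denominators of these sums are boundedly many nonzero polynomials of bounded degree. For large $Q$ they are all nonzero at some point. At that point the values $\rho_\omega$ are defined and linearly independent over $\mathbb F_2$. By (3), $\varepsilon(g_\omega)$ is $(-1)^{\operatorname{Tr}(\kappa\rho_\omega)}$ times a sign independent of $\kappa$. A suitable $\kappa$ therefore gives all the prescribed types.

*Case 2: $N$ odd.* In the same way, choose $\theta,\theta'$ so that the $P$ values $\rho_\omega=(\theta'\cdot\omega)/(\theta\cdot\omega)$ are defined and distinct. The family
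$$g_\omega=[\theta\cdot\omega,\ 0,\ -(\theta'+\kappa\theta)\cdot\omega]$$
has types $\chi(\kappa+\rho_\omega)$, where $\chi$ is the quadratic character.

Weil's bound [16, Theorem 5.41] gives $|\sum_\kappa\chi(f(\kappa))|\le(\deg f-1)\sqrt Q$ for nonconstant squarefree $f$. For prescribed signs $\sigma_\omega$, expand $\prod_\omega(1+\sigma_\omega\chi(\kappa+\rho_\omega))$ and sum over $\kappa$. This shows that $2^{-P}Q+O_P(\sqrt Q)>0$ values of $\kappa$ work. ∎

*Proof of Theorem 7.* Write $k=r+3m$, with $r$ bounded and $\beta N^r$ an integer. Choose $A\subseteq\mathbb F_N^r$ of that size, and put $D(\omega)=N|A\cap\omega^\perp|-|A|$. By Lemma 11 there is a family with $\varepsilon(g_\omega)D(\omega)\le0$ for all $\omega\ne0$.

Let $C$ be the lift of $A$. Then $|C|=n$ and $\widehat C(\omega,a,b)=\widehat A(\omega)G(\omega,a,b)$, where
$$G(\omega,a,b)=\sum_{z,y}\psi(\omega\cdot F(z,y))\,\psi(az+b\cdot y).$$
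If $\omega=0$ and $(a,b)\ne0$, then $G=0$.

Suppose $\omega\ne0$. Lemma 5 evaluates the terms with $z\ne0$. For $z=0\ne y_2$, substitute $y_1=sy_2$. These terms sum to $(j-1)Q$, where $j\le2$ is the number of roots of $\ell(\omega)s^2+b_1s+b_2$. The terms with $z=y_2=0$ sum to $0$ or $Q$. Thus
$$G=\varepsilon(g_\omega)\iota Q^2+E,\qquad \iota\in\{0,1\},\quad |E|\le3Q.$$

We have $F(tz,ty)=tF(z,y)$ for $t\in\mathbb F_N^*$, so $G$ is unchanged when $(\omega,a,b)$ is multiplied by $t$. By (2), the corresponding hyperplane $H$ satisfies
$$N|C\cap H|-|C|=D(\omega)G(\omega,a,b)\le3Q|D(\omega)|.\tag{4}$$
Hence $\operatorname{ex}(C)\le3|A|Q=O(v^{1/3})$. Construct $R$ in the same way and apply (1).

If $\beta<1/(N-1)$, choose $A$ to consist of nonzero, pairwise nonproportional vectors. By homogeneity of $F$, the same then holds for $C$. All nontrivial Fourier coefficients of $R$ are $O(|R|/Q)$. By Fourier inversion, any two columns display all $N^2$ pairs of symbols once $Q$ is large. This gives P3 and P4.

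The last assertion of the theorem now follows from Lemma 3(a). ∎

### C. Proof of Theorem 8

By (1) and (2), it suffices to construct sets of each required size whose nontrivial Fourier coefficients are bounded above as stated. This involves only the additive group of $V$, so we take $N=2$.

**Lemma 12.** Let $P\subseteq\mathbb F_2^k$ be nonempty and let $0\le r\le|P|$. Some $X\subseteq P$ of size $r$ satisfies
$$\Big|\widehat X(\omega)-\frac r{|P|}\widehat P(\omega)\Big|\le2\sqrt{rk}\quad\text{for all }\omega.$$

*Proof.* Choose $X$ uniformly at random. By Hoeffding's inequality for sampling without replacement [17], each $\omega$ fails with probability at most $2e^{-2k}$. A union bound finishes the proof. ∎

**Definition 13.** A nonempty set $T\subseteq\mathbb F_2^a\times\mathbb F_2^a$ is **good**, of **rank** $a$, if
$$(-1)^{\xi\cdot\eta}\,\widehat T(\xi,\eta)\ge0\quad\text{for all }\xi,\eta.$$
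Its **width** is the number of $\eta$ such that $\widehat T(\xi,\eta)\ne0$ for some $\xi$.

A product of good sets is good. Ranks add under products, while widths and densities multiply. Two examples are:

- $Z=\{0\}\times\mathbb F_2$, of rank $1$, width $1$ and density $1/2$;
- $B_a=\{(w,u):w\cdot u=0\}$, of rank $a$ and density $(1+2^{-a})/2$.

For a subset $A$ of a binary space $W$, put $\Lambda(A)=|W|^{-1}\sum_\omega|\widehat A(\omega)|$. If $T$ is good, then for each $\eta$,
$$\sum_\xi|\widehat T(\xi,\eta)|=\sum_\xi(-1)^{\xi\cdot\eta}\widehat T(\xi,\eta)=2^a\!\!\sum_{u:(\eta,u)\in T}\!\!(-1)^{\eta\cdot u}\le4^a.$$
Therefore
$$\Lambda(T)\le\operatorname{width}(T).\tag{5}$$

The next lemma realizes all the signs of a good set at once.

**Lemma 14.** Let $T$ be good of rank $a$, and let $Q=2^m$. Suppose that either

(a) $\sigma=+1$ and $\operatorname{width}(T)\le2^{m-a}$, or

(b) $\sigma=-1$ and $2a\le m-4$.

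Then there is a linear family such that, whenever $\omega\ne0$ and $\widehat T(\omega)\ne0$, the form $g_\omega$ is nondegenerate and $\sigma\varepsilon(g_\omega)\widehat T(\omega)>0$.

*Proof.* Write $\omega=(\xi,\eta)$.

(a) With positive probability, a random linear map $h:\mathbb F_2^a\to\mathbb F_2^{m-a}$ is nonzero on every nonzero $\eta$ counted by the width. Fix such an $h$. Let $\mu\in\mathbb F_Q$ have coordinates $(\xi,h(\eta))$ in some basis, and let $\nu$ have coordinates $(\eta,0)$ in the trace-dual basis.

The family $g_\omega=[\mu^4,\mu,\nu^2]$ is $\mathbb F_2$-linear, and $\mu\ne0$ at the required frequencies. By (3), its type there is $(-1)^{\operatorname{Tr}(\mu\nu)}=(-1)^{\xi\cdot\eta}$.

(b) The quadratic form $\operatorname{Tr}(\mu^3)$ on $\mathbb F_Q$ has polar radical $\{\mu:\mu^4=\mu\}$, of dimension at most $2$. It therefore contains an orthogonal sum of $a$ hyperbolic planes. So there is a linear injection $\omega\mapsto\mu$ with $\operatorname{Tr}(\mu^3)=\xi\cdot\eta$.

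Choose $\theta$ with $\operatorname{Tr}\theta=1$, and put $g_\omega=[\mu,\mu,\theta\mu+\mu^4]$. By (3), its type is $-(-1)^{\xi\cdot\eta}$ for all $\omega\ne0$. ∎

It remains to find good sets of small width and very accurately prescribed density. The nontrivial Fourier coefficients of $B_s$ all have the same size, so their signs survive a well-distributed perturbation. We make such a perturbation and insert another good set over $w=0$.

**Lemma 15.** There are constants $0<\delta<1/100$ and $s_*$ with the following property. Let $s\ge s_*$ and $K=2^s$, and let $r$ be an integer with $0\le r\le3\delta K^2$. Let $T'$ be good of density $\frac12+t'$, where
$$t'\ge r/K^2+4\sqrt{s/K}.\tag{6}$$
Then there is a good set $T$ of density $\frac12+r/K^2+t'/K$, with
$$\operatorname{rank}(T)=\operatorname{rank}(T')+s,\qquad \operatorname{width}(T)\le\operatorname{width}(T')+K.$$

*Proof.* In $\mathbb F_2^s\times\mathbb F_2^s$ let
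$$E=\{(w,u):w\ne0,\ w\cdot u=0\},\qquad P_0=\{(w,u):w\cdot u=1\}.$$
Each set has $K/2$ points over every $w\ne0$. Direct summation gives
$$\widehat E(\xi,\eta)=-\widehat P_0(\xi,\eta)=\tfrac K2(-1)^{\xi\cdot\eta}\quad(\eta\ne0),\qquad \widehat E(\xi,0)=-\tfrac K2\quad(\xi\ne0).\tag{7}$$
We first find $X\subseteq P_0$ of size $r$ such that
$$|\widehat X(\xi,\eta)|\le\tfrac K2\quad(\eta\ne0),\qquad \widehat X(\xi,0)\ge-t'K\quad(\xi\ne0).\tag{8}$$

We use Spencer's theorem [14]: given $p\ge q$ linear forms in $q$ variables with coefficients in $\{0,\pm1\}$, some $\pm1$ assignment makes every form $O(\sqrt{q\log(2p/q)})$ in absolute value.

For $j=1,\dots,s-1$, pair up the points of $P_{j-1}$ lying over each $w$. Apply the theorem with one variable for each pair and one form for each of the $K^2$ characters. The coefficient is half the difference of the character's values on the pair.

The signs split $P_{j-1}$ into two sets $P_j$ and $O_j$, each with $K/2^{j+1}$ points over every $w\ne0$. Their Fourier transforms differ by $O(K\sqrt{j2^{-j}})$ and add up to $\widehat P_{j-1}$. Since $1/2<1/\sqrt2$, induction from (7) gives
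$$|\widehat P_j(\xi,\eta)|,\ |\widehat O_j(\xi,\eta)|=O\big(K\sqrt{j2^{-j}}\big)\qquad(\eta\ne0).$$

Write $r=\kappa(K-1)+r'$ with $0\le r'<K-1$. Let $X$ be the union of the sets $O_j$ selected by the binary digits of $\kappa$, together with $r'$ points of $P_{s-1}$ chosen by Lemma 12.

Since $\kappa\le4\delta K$, only indices with $2^{-j-1}\le4\delta$ occur. For $\eta\ne0$ these sets contribute at most $K/4$ in total, provided $\delta$ is small enough. The remaining points contribute $O(\sqrt{Ks})\le K/4$ for large $s$. For $\eta=0$ and $\xi\ne0$, condition (6) gives
$$\widehat X(\xi,0)\ge-\frac r{K-1}-3\sqrt{Ks}\ge-t'K.$$
This proves (8).

Let $W'$ be the space containing $T'$, and define
$$T=\big((E\cup X)\times W'\big)\ \cup\ \big(\{0\}\times\mathbb F_2^s\times T'\big).$$
Its density is as stated. Consider a frequency $(\xi,\eta;\omega')$.

If $\omega'\ne0$, the coefficient is $K\widehat{T'}(\omega')$ when $\eta=0$, and zero otherwise. It has the required sign because $T'$ is good.

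If $\omega'=0$, the coefficient is
$$|W'|\Big(\widehat E(\xi,\eta)+\widehat X(\xi,\eta)+(\tfrac12+t')K\,1_{\eta=0}\Big).$$
It has the required sign by (7) and (8).

No frequency in the support has both $\eta\ne0$ and $\omega'\ne0$, which gives the width bound. ∎

Each use of Lemma 15 refines the density by a factor $K$ but only adds $K$ to the width.

**Lemma 16.** Let $m$ be large and $s=\lceil2\log_2m\rceil$. Let $s_0\ge s$ and $0\le L\le m/s$ be integers, and let $t\in[\delta,2\delta]$. There is a good set of rank $s_0+Ls$ and width at most $1+2^{s_0}+L2^s$ whose density lies in
$$\big[\tfrac12+t,\ \tfrac12+t+2^{-2s_0-Ls}\big].$$

*Proof.* Put $K=2^s$ and $t_0=t$. For $0\le j<L$, choose $t_{j+1}$ so that $r_j=K^2t_j-Kt_{j+1}$ is an integer and
$$0\le t_{j+1}-t_j-4\sqrt{s/K}<1/K.$$
The total increase is at most $5L\sqrt{s/K}\le5/\sqrt s\le\delta$. Hence $t_j\in[\delta,3\delta]$ and $0\le r_j\le K^2t_j$ for all $j$.

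Put $K_0=2^{s_0}$. Apply Lemma 15 with parameter $s_0$ and $r=\lceil K_0^2t_L-K_0/2\rceil$ to the one-point good set of rank $0$, for which $t'=1/2$. The result has density $\frac12+t_L+\epsilon$, where $0\le\epsilon<K_0^{-2}$.

Now apply Lemma 15 with parameter $s$ and $r=r_{L-1},\dots,r_0$ in turn. Condition (6) holds at each step, because $r_j/K^2\le t_j\le t_{j+1}-4\sqrt{s/K}$ and the accumulated error is nonnegative. The final density is $\frac12+t+\epsilon K^{-L}$. ∎

*Proof of Theorem 8.* Let $m=\lfloor k/3\rfloor$ be large, and put $Q=2^m$ and $s=\lceil2\log_2m\rceil$. We construct a set of size $n$ using the following parameters.

| | range | $\tau$ | $\sigma$ | $a_*$ | $s_0$ |
|---|---|---|---|---|---|
| Case I | $n\ge v/2$ | $1-n/v$ | $+1$ | $m-\lceil4\log_2m\rceil$ | $s$ |
| Case II | $v^{8/9}\le n<v/2$ | $n/v$ | $-1$ | $\lfloor m/2\rfloor-2$ | $\lfloor m/6\rfloor-s$ |

In Case I we may assume $\tau>2^{2s-a_*}$. Otherwise $v-n\le Q^2m^{O(1)}$, and it suffices to delete $v-n$ points from $V$ by Lemma 12.

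*Step 1: the leading digits of $\tau$.* Fix an integer $h$ with $(\frac12+\delta)(1+2^{-h})\le\frac12+2\delta$. Put $J=2^h$, so that $(1+2^{-h})^J\ge2$. Fix an integer $r_1$ with $2^{-r_1}\le2^{-J-2}\delta$. We claim that
$$\tau=2^{-i}\Big(\frac{1+2^{-h}}2\Big)^j\Big(\frac12+t\Big)+\frac\rho2,\tag{9}$$
where $i\ge0$ and $0\le j<J$ are integers, $t\in[\delta,2\delta]$, and $\rho\in[0,1]$ is a multiple of $2^{-r_1}$. Moreover, if $\rho>0$, then $i\ge1$ and the first term of (9) is at least $\rho/2$.

If $\tau\le2^{-J-1}$, take $\rho=0$. Choose $p\ge J$ with $2^p\tau\in[\frac12+\delta,1+2\delta)$. Then choose $j<J$ with $2^p\tau(1+2^{-h})^{-j}\in[\frac12+\delta,\frac12+2\delta]$, and put $i=p-j$.

If $\tau>2^{-J-1}$, take $j=0$ and choose $1\le i\le J+2$ with
$$2^{-i}(\tfrac12+\delta)<\tau\le2^{1-i}(\tfrac12+\delta).$$
Let $\rho$ be the largest multiple of $2^{-r_1}$ with $\rho/2\le\tau-2^{-i}(\frac12+\delta)$. The choice of $r_1$ ensures $t\in[\delta,2\delta]$, and the claim follows.

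*Step 2: the remaining digits.* Let $G=Z^i\times B_h^j\times T_0$, where $T_0$ is given by Lemma 16 with this $t$. Take $L$ as large as possible subject to
$$\operatorname{rank}(G)=i+jh+s_0+Ls\le a_*.$$
The value $L=0$ is allowed, since $i\le\log_2(1/\tau)$ is less than $a_*-2s$ in Case I and at most $m/3+1$ in Case II.

The density of $G$ exceeds the first term of (9) by a nonnegative amount that is at most
$$2^{-i-Ls-2s_0}=O(2^{s-a_*-s_0}).$$
The width of $G$ is $O(2^{s_0}+m2^s)$. In Case I this is $O(m^3)$, which is at most $2^{m-a_*}$. So Lemma 14 applies to $G$ in both cases and gives a family $(g_\omega)$.

*Step 3: the term $\rho/2$.* If $\rho=0$, put $T=G$. Otherwise $G$ lies in the hyperplane $w_1=0$ given by its first factor $Z$. Let $\omega_0$ be the frequency of the character $(-1)^{w_1}$. Choose $A_0\subseteq\mathbb F_2^{r_1}$ of density $\rho$, and put
$$T=(G\times\mathbb F_2^{r_1})\cup(\{w_1=1\}\times A_0).$$

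For $\omega\notin\{0,\omega_0\}$ we have $\widehat T(\omega,0)=2^{r_1}\widehat G(\omega)$. Also $\widehat G(\omega_0)>0$, and $\widehat T(\omega_0,0)\ge0$ because $G$ has density at least $\rho/2$.

For $d\ne0$, the coefficient $\widehat T(\omega,d)$ vanishes unless $\omega\in U=\{0,\omega_0\}$. Use Lemma 11 to extend the family from $U$ to $U\oplus\mathbb F_2^{r_1}$, giving these boundedly many frequencies the types we need. Then extend it linearly to all frequencies.

In either case we now have a set $T$ and a linear family such that $g_\omega$ is nondegenerate and $\sigma\varepsilon(g_\omega)\widehat T(\omega)>0$ at every nonzero $\omega$ in the support of $\widehat T$.

Let $W$ be the space containing $T$. Put $A=W\setminus T$ in Case I and $A=T$ in Case II. Then
$$\varepsilon(g_\omega)\widehat A(\omega)<0\quad\text{whenever }\omega\ne0\text{ and }\widehat A(\omega)\ne0.\tag{10}$$
Write $\Lambda=\Lambda(A)$ and $\epsilon=\big||A|/|W|-n/v\big|$. By (5) and Step 2,
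$$\begin{aligned}\text{Case I:}&\quad \Lambda\le m^{O(1)},&&\epsilon\le Q^{-1}m^{O(1)};\\ \text{Case II:}&\quad \Lambda=O(Q^{1/6}),&&\epsilon\le Q^{-2/3}m^{O(1)}.\end{aligned}\tag{11}$$

*Step 4: passage to $V$.* For $z\ne0$, define $F(z,y)\in W$ by $\omega\cdot F(z,y)=\operatorname{Tr}(g_\omega(y)/z)$. Let
$$S=\{(z,y)\in\mathbb F_Q^*\times\mathbb F_Q^2:F(z,y)\in A\}.$$
Expand the indicator of $A$ in characters and apply Lemma 5. This gives
$$\widehat S(a,b)=\frac{|A|}{|W|}Q^2\,1_{b=0}\,(Q\,1_{a=0}-1)+\sum_{\omega\ne0}\frac{\widehat A(\omega)}{|W|}\,\varepsilon(g_\omega)(\iota_\omega Q^2-Q),$$
where the sum runs over the support of $\widehat A$ and each $\iota_\omega$ is $0$ or $1$.

For $(a,b)\ne0$ the first term is nonpositive, so (10) gives $\widehat S(a,b)\le\Lambda Q$. Taking $(a,b)=0$ shows that $|S|$ is within $\Lambda Q^2$ of $Q^3|A|/|W|$.

Put $S'=S\times\mathbb F_2^{k-3m}\subseteq V$. Its nontrivial coefficients are at most $4\Lambda Q$, and
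$$\Delta:=\big||S'|-n\big|=O(\epsilon Q^3+\Lambda Q^2).$$

*Step 5: the exact size.* Use Lemma 12 to remove $\Delta$ points of $S'$, or to add $\Delta$ points of its complement, so as to obtain a set $C$ of size $n$. Away from zero, the complement has Fourier transform $-\widehat{S'}$. So in both cases there is $p\in[0,1]$ such that, for all $\omega\ne0$,
$$\widehat C(\omega)\le(1-p)\widehat{S'}(\omega)+2\sqrt{\Delta k}\le4\Lambda Q+2\sqrt{\Delta k}.$$
By (11), this is at most $Q\,m^{O(1)}$ in Case I and $Q^{7/6}m^{O(1)}$ in Case II. Since $Q\le v^{1/3}$, these are the required bounds.

Constructing $R$ of size $c$ in the same way and applying (1) completes the proof. ∎
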